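\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\rlen}{r_{\mathrm{len}}}
\newcommand{\rsize}{r_{\mathrm{size}}}

\begin{document}
\title{Variable-to-Variable Codes: A Sharp Cubic Redundancy Bound for Every Finite-Entropy Memoryless Source, and the Dictionary-Size Law for Almost Every Finite-Alphabet One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable-to-variable length (VV) code parses a source sequence into phrases and assigns a binary prefix codeword to each phrase. We study how close its rate can come to the entropy $H$ of a known memoryless source. Khodak proved in 1972 that, on a finite alphabet, redundancy $O(D^{-5/3})$ is attainable for arbitrarily large average phrase lengths $D$. First, we prove that every source with a countable alphabet and $0<H<\infty$ has codes of average phrase length at most $D$ and redundancy at most $(\frac{4\ln 2}{27}+o(1))D^{-3}$ as $D\to\infty$. No arithmetic condition on the probabilities is needed. A decreasing distribution on the integers shows that the constant cannot be lowered. Next, for Lebesgue-almost every source on a finite alphabet, we prove that the least redundancy is asymptotic to $\frac{\ln2}{24}D^{-3}$. Finally, for almost every such source, the least redundancy with at most $M$ phrases is asymptotic to $\frac{2\pi^3\ln 2}{9\sqrt3}(H/\log_2M)^3$.
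\end{abstract}

\section{Introduction}\label{sec:intro}
A lossless code may fix the length of the source phrases and vary that of the codewords, as the Huffman code does~\cite{Huffman}. It may do the opposite, as the Tunstall code does~\cite{Tunstall}. It may also vary both, and it is then a variable-to-variable length (VV) code. For a known memoryless source, the first two kinds generally have redundancy of order $1/D$ at average phrase length $D$, and precise asymptotics are available~\cite{SG,DS}. The third kind is much less understood~\cite{SS,DS}.

Our starting point is the work of Yan, Lin and Han~\cite{YLH} on generalized universal coding of integers. Following Nishiara and Morita~\cite{NM}, they allow a countable alphabet and an almost surely complete dictionary, whose phrases may be arbitrarily long. In this generality they prove that the rate $R_{\mathcal C}$ of a VV code $\mathcal C$ is at least the entropy $H=H(P)$~\cite[Theorem~1]{YLH}. This is their lower bound of $1$ on the expansion factor $R_{\mathcal C}/H$. We ask how large the gap in that inequality must be when the code is designed for $P$. Let
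\[
\ravg(D),\qquad \rlen(N),\qquad \rsize(M)
\]
be the infimum of the \emph{redundancy} $R_{\mathcal C}-H$ over VV codes with, respectively, average phrase length at most $D$, all phrase lengths at most $N$, and at most $M$ phrases.

Khodak~\cite{Khodak} showed that every finite-alphabet source has codes with arbitrarily large $D$ and redundancy $O(D^{-5/3})$. Bugeaud, Drmota and Szpankowski~\cite{BDS} made the construction explicit. They also gave the lower bound $D^{-2m-1-\varepsilon}$ for almost all sources on $m$ letters. Both papers look for phrases whose log-probabilities are close to integers, and find them by Diophantine approximation. Recently, Merhav~\cite[Section~2.5]{Merhav} recorded $D^{-5/3}$ as the best known bound for arbitrary sources, and the least redundancy at a given dictionary size as an open problem.

We keep Khodak's reduction to nearly integral log-probabilities, but we choose the dictionary by optimally stopping a random walk on the circle. The results are as follows.
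\begin{enumerate}
\item For every memoryless source with a countable alphabet and $0<H<\infty$,
\[
\limsup_{D\to\infty}D^3\,\ravg(D)\le \frac{4\ln2}{27}\qquad\text{(Theorem~\ref{thm:all})}.
\]
\item Equality holds for an explicit decreasing distribution on the nonnegative integers. For the same source, $\rlen(N)\ge N^{-1-o(1)}$ along a sequence of $N$ (Theorem~\ref{thm:sharp}). Hence a cubic law for all sources requires phrases much longer than the average.
\item For each $m\ge2$ and almost every source on $m$ letters,
\[
\ravg(D)\sim\frac{\ln 2}{24}\,D^{-3}\qquad\text{(Theorem~\ref{thm:avg})}.
\]
\item For each $m\ge2$ and almost every source on $m$ letters,
\[
\rlen(N)\sim\frac{2\pi^3\ln2}{9\sqrt3}\,N^{-3},\qquad
\rsize(M)\sim\frac{2\pi^3\ln2}{9\sqrt3}\Big(\frac{H}{\log_2M}\Big)^{3}\qquad\text{(Theorem~\ref{thm:size})}.
\]
\end{enumerate}
In all these limits the source is fixed. We note that~\cite{BDS} also states an upper bound for almost all sources with a decay exponent that grows like $m/3$. For large $m$, that statement is incompatible with Theorem~\ref{thm:avg}. Our proofs use no result of~\cite{BDS}.

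Section~\ref{sec:pre} expresses codes as stopping rules. Section~\ref{sec:stop} studies the stopping problem, and Section~\ref{sec:all} derives the bound for every source. Section~\ref{sec:avg} treats the average phrase length for almost every source. Section~\ref{sec:size} treats the maximal phrase length and the dictionary size. Section~\ref{sec:con} lists what remains open, and the Appendix proves a metric lemma.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
The symbols $X_1,X_2,\dots$ are independent with law $P$ on a countable alphabet $\mathcal A$, and $0<H<\infty$. Letters of probability zero are discarded. Put
\[
p=\max_aP(a)<1,\qquad \gamma_a=-\log_2P(a),\qquad S_t=\gamma_{X_1}+\dots+\gamma_{X_t}.
\]
For real $x$, let $\langle x\rangle\in[-\frac12,\frac12)$ be its residue modulo $1$, and let $\|x\|=|\langle x\rangle|$ and $x^+=\max\{x,0\}$. Put
\[
c_0=\frac{\ln 2}{2},\qquad \rho(x)=\frac{2^x-1}{\ln2}-x .
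\]
The function $\rho$ is convex with minimum $\rho(0)=0$. By Taylor's formula, $\rho(x)\sim c_0x^2$ as $x\to0$, and for $\xi\ge0$,
\begin{equation}\label{eq:taylor}
\rho(x)\le c_02^{\xi}x^2\qquad(x\le\xi).
\end{equation}

\subsection{VV codes as stopping rules}
A dictionary is a set of nonempty words, called phrases. We require it to be \emph{proper} (no phrase is a prefix of another) and \emph{almost surely complete} (the source sequence begins with a phrase with probability $1$). Such a dictionary is the same thing as an almost surely finite stopping time $\tau\ge1$, the length of the first phrase. A VV code assigns binary prefix codewords to the phrases. If $\ell$ is the codeword length, its rate is $R_{\mathcal C}=\E\ell/\E\tau$. Only codes with $\E\tau<\infty$ and $\E\ell<\infty$ need to be considered.

\begin{definition}
A \emph{rule} $A$ consists of a stopping time $\tau\ge1$ of finite mean and an integer label $\ell$ on each phrase, with $\E|\ell|<\infty$. Its \emph{error} is $e=S_\tau-\ell$. We write
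\[
T(A)=\E\tau,\qquad \mu(A)=\E e,\qquad V(A)=\E e^2,\qquad K(A)=\E2^e .
\]
\end{definition}

\begin{lemma}\label{lem:basic}
The labels of a rule are the codeword lengths of a VV code if and only if $K\le1$. In that case $R_{\mathcal C}-H=-\mu/T$, and for every real $z$,
\begin{equation}\label{eq:tilt}
-\mu\ \ge\ \E\rho(e+z)-\rho(z).
\end{equation}
\end{lemma}
\begin{proof}
The number $K$ is the Kraft sum $\sum_\alpha2^{-\ell(\alpha)}$ over the phrases $\alpha$. There are at least two phrases, so $K\le1$ forces all labels to be positive, and the first claim is Kraft's theorem. The entropy of the dictionary is $\E S_\tau=HT$, by~\cite[Lemma~2]{YLH} or Wald's identity. This gives the second claim. The last one follows from
\begin{equation}\label{eq:ident}
\E\rho(e+z)-\rho(z)=\frac{2^z(K-1)}{\ln 2}-\mu .
\end{equation}
\end{proof}

\begin{remark}
Restricting to complete dictionaries of bounded phrase length does not change $\ravg(D)$. Indeed, if the phrase lengths are unbounded, add one bit to the codeword of a very unlikely phrase, so that $K<1$. Then cut the dictionary at a large depth $n$ and give the new phrases the label $\lceil S_n\rceil$. The Kraft sum grows by at most $\Pr(\tau>n)$, the mean length does not grow, and the redundancy changes arbitrarily little. On a finite alphabet, $\ravg$ is therefore the quantity studied in~\cite{Khodak,BDS}.
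\end{remark}

\subsection{Mixtures}
A \emph{mixture} is a finite list of rules with probability weights. Its values of $T,\mu,V,K$ are the weighted averages. It is \emph{centered} if $\mu=0$. A mixture is only an intermediate object, since our codes are deterministic. The following standard extreme-point argument, in the spirit of~\cite{DWW}, removes most of the randomness.

\begin{lemma}\label{lem:pure}
Let $\mathcal W$ be countable. Let $u_{\alpha,i}\in\R^3$, for $\alpha\in\mathcal W$ and $1\le i\le k$, satisfy $\sum_{\alpha,i}|u_{\alpha,i}|<\infty$. For every probability vector $(\theta_i)$ there are probability vectors $\theta_\alpha=(\theta_{\alpha,i})_i$ such that
\[
\sum_{\alpha,i}\theta_{\alpha,i}u_{\alpha,i}=\sum_{\alpha,i}\theta_iu_{\alpha,i},\qquad
\sum_\alpha\big(|\operatorname{supp}\theta_\alpha|-1\big)\le3 .
\]
\end{lemma}
\begin{proof}
The arrays satisfying the equation form a nonempty convex set, compact in the product topology. Take an extreme point. If it violated the inequality, there would be a four-dimensional space of finitely supported perturbations of its positive entries with zero row sums. One nonzero perturbation would preserve the three linear constraints, contradicting extremality.
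\end{proof}

\section{An optimal stopping problem on the circle}\label{sec:stop}
Call $P$ \emph{lattice} if the numbers $\gamma_a$ generate a finite subgroup of $\R/\Z$. If that group has order $q$, the first time $t\geq1$ with $S_t\in\Z$ has mean $q$. Stopping there with $e=0$ gives $\ravg(D)=0$ for $D\ge q$.

In this section $P$ is not lattice. Then, for each open interval $J$, the first time $t\ge1$ with $x+S_t\in J+\Z$ has mean bounded uniformly in $x$. To see this, note that the closed semigroup generated by the $\gamma_a$ in $\R/\Z$ is an infinite closed subgroup, and hence the whole circle. So each $x$ is carried into $J+\Z$ by some word. By compactness finitely many words suffice, and the hitting time has a uniformly geometric tail.

\begin{definition}
Let $I$ be a closed interval of length $\Delta\in(0,1)$, and let $y\in I$. The \emph{return rule} of $(I,y)$ stops at the first $t\ge1$ with $y+S_t\in I+\Z$, and chooses the label so that $y+e\in I$. We call $\Delta$ its \emph{width}. Its error satisfies $|e|\le\Delta$.
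\end{definition}

The next lemma takes the place of Diophantine approximation. Its bound does not depend on the source.

\begin{lemma}\label{lem:stop}
For all sufficiently small $\lambda>0$ and all $\xi>0$, there is a centered mixture of two return rules with
\[
V+\lambda T\le(2\lambda^2)^{1/3}+\xi .
\]
Their common width depends only on $P$ and $\lambda$, and tends to $0$ with $\lambda$.
\end{lemma}
\begin{proof}
Define
\[
w(y)=\inf_{\tau\ge1}\E\big[\lambda\tau+\|y+S_\tau\|^2\big],\qquad F(y)=w(y)-y^2 .
\]
The function $w$ has period $1$ and satisfies $w\ge\lambda$. By the hitting-time bound, $\sup w\to0$ as $\lambda\to0$. Minimizing over labels shows that
\begin{equation}\label{eq:F}
F(y)=\inf_A\big\{\lambda T(A)+V(A)+2y\mu(A)\big\}.
\end{equation}
Thus $F$ is a finite concave function on $\R$. The set $I=\{F\ge0\}$ is an interval $[y_0,y_1]$ with $0$ in its interior, and $F(y_0)=F(y_1)=0$. Its points satisfy $y^2\le\sup w$. Hence its length $\Delta$ tends to $0$ with $\lambda$, and we may assume $I\subset(-\frac12,\frac12)$. We bound $F^*=\max F$ in two ways.

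Let $f(y)=\min\{\|y\|^2,w(y)\}$. It equals $\|y\|^2$ on $I+\Z$ and $w(y)$ elsewhere. Conditioning on the first letter gives the Bellman equation
\begin{equation}\label{eq:bellman}
w(y)=\lambda+\E f(y+S_1).
\end{equation}
Integration over a period gives $\int_IF=\int_{-1/2}^{1/2}(w-f)=\lambda$. The region under the concave graph contains a triangle of base $\Delta$ and height $F^*$. Therefore
\begin{equation}\label{eq:first}
F^*\le 2\lambda/\Delta .
\end{equation}

For $y\in I$, let $\sigma_y$ be the stopping time of the return rule of $(I,y)$. Write $T_y,\mu_y,V_y$ for its parameters and $y'=y+e$ for its landing point. Iterating~\eqref{eq:bellman} gives
\[
w(y)=\E\big[\lambda(\sigma_y\wedge n)+f(y+S_{\sigma_y\wedge n})\big]\qquad(n\ge1).
\]
Letting $n\to\infty$, we get $F(y)=\lambda T_y+V_y+2y\mu_y$. By~\eqref{eq:F}, $2\mu_y$ is a supergradient of $F$ at $y$. In particular $F'(y)=2\mu_y$ almost everywhere on $I$.

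The passage from $y$ to $y'$ does not increase Lebesgue measure, as for an induced transformation~\cite{Kakutani}. Indeed, let $B\subset I$ be a Borel set. Substituting $z=y+S_t$ modulo $1$ and reversing the order of the increments gives
\[
\int_I\Pr(y'\in B)\,dy=\sum_{t\ge1}\int_B\Pr\big(\min\{s\ge1:z-S_s\in I+\Z\}=t\big)\,dz\le|B|.
\]
For $0\le s\le\Delta$, the measure $B\mapsto\int_{y_0}^{y_0+s}\Pr(y'\in B)\,dy$ on $I$ thus has mass $s$ and density at most $1$. Its first moment is at most $\int_{y_1-s}^{y_1}z\,dz$. It follows that
\begin{equation}\label{eq:second}
F(y_0+s)=2\int_{y_0}^{y_0+s}(\E y'-y)\,dy\le2s(\Delta-s)\le\Delta^2/2 .
\end{equation}
Multiplying the square of~\eqref{eq:first} by~\eqref{eq:second} gives $(F^*)^3\le2\lambda^2$.

Finally, let $y^*$ maximize $F$; it is interior to $I$. For $y_-<y^*<y_+$ in $I$, we have $\mu_{y_-}\ge0\ge\mu_{y_+}$. Some mixture of these two return rules is therefore centered. With weights $\theta_\pm$, it satisfies
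\[
V+\lambda T=\sum_\pm\theta_\pm\big[F(y_\pm)-2(y_\pm-y^*)\mu_{y_\pm}\big]\le F^*+2(y_+-y_-)\Delta .
\]
Choose $y_\pm$ close to $y^*$.
\end{proof}

\begin{lemma}\label{lem:legendre}
Fix $\eta,\xi>0$. For all large $D$, there is a centered mixture of return rules of width at most $\eta$ with $T\le D$ and $V\le(\frac8{27}+\xi)D^{-2}$.
\end{lemma}
\begin{proof}
Consider all centered mixtures of return rules of width at most $\eta$, and let $\Phi(D)$ be the infimum of $V$ over those with $T\le D$. The function $\Phi$ is convex and nonincreasing. By Lemma~\ref{lem:stop}, $\Phi(D_0)\le\eta^2$ for some $D_0$. Let $-\lambda$ be a subgradient of $\Phi$ at $D>D_0$. Then $0\le\lambda\le\eta^2/(D-D_0)$, and every mixture under consideration satisfies
\[
V+\lambda T\ge\Phi(D)+\lambda D .
\]
If $\lambda=0$, then $\Phi(D)=0$, because Lemma~\ref{lem:stop} supplies arbitrarily small values of $V$. If $\lambda>0$ and $D$ is large, the same lemma gives
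\[
\Phi(D)\le(2\lambda^2)^{1/3}-\lambda D\le\frac{8}{27D^2}.
\]
The last step is maximization over $\lambda$.
\end{proof}

\section{The sharp upper bound for every source}\label{sec:all}
We now turn the mixture of Lemma~\ref{lem:legendre} into a code without losing the constant. The random choices will be made with source symbols. Reading these symbols changes the error, so we first construct a single rule whose error has mean exactly zero.

\begin{lemma}\label{lem:Z}
Let $P$ be non-lattice. For all large $D$, there is a rule $Z$ with
\[
\mu(Z)=0,\qquad T(Z)\le CD,\qquad V(Z)\le CD^{-2},
\]
where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:stop} with $\lambda=D^{-3}$ gives a centered mixture of two rules with $T\le2D$ and $V\le2D^{-2}$. Let $A$ be the rule of larger weight and $B$ the other, and let $\vartheta\in[0,1]$ be the ratio of the weights. Then
\begin{equation}\label{eq:AB}
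\mu(A)+\vartheta\mu(B)=0,\quad T(A)+\vartheta T(B)\le4D,\quad V(A)+\vartheta V(B)\le4D^{-2}.
\end{equation}
List the phrases of $A$ as $\alpha_1,\alpha_2,\dots$. The rule $Z$ concatenates phrases of $A$ and $B$ and adds their labels. It works in rounds. Round $n$ has a parameter $x_n\in[0,1)$, with $x_1=0$. Write
\[
x_n+\vartheta=j+\sum_{k<i}P(\alpha_k)+P(\alpha_i)\,x_{n+1},\qquad j\in\{0,1\},\quad x_{n+1}\in[0,1),
\]
which determines $j$, $i$ and $x_{n+1}$. In this round, read one $A$-phrase, say $\alpha_k$, and then $j$ phrases of $B$. If $k<i$, read one more $B$-phrase and stop. If $k>i$, stop. If $k=i$, begin the next round.

Let $q_n\le p^{n-1}$ be the probability of reaching round $n$, and let $N_A,N_B$ count the phrases of each type. Then $\E N_A=\sum_nq_n\le1/(1-p)$ and
\[
\E N_B=\sum_n\big(q_nx_n+q_n\vartheta-q_{n+1}x_{n+1}\big)=\vartheta\,\E N_A .
\]
Wald's identity and~\eqref{eq:AB} give $\mu(Z)=0$ and $T(Z)\le4D/(1-p)$.

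After any phrase, the conditional expected number of later phrases is at most $C_1=2+3/(1-p)$. Let $\Sigma_B$ be the sum of the absolute errors of the $B$-phrases. The part of this sum after any given phrase has conditional mean at most $C_1\sqrt{V(B)}$. Expanding the square gives
\[
\E\Sigma_B^2\le(1+2C_1)V(B)\,\E N_B .
\]
The corresponding bound holds for $A$. Hence $V(Z)\le2\E\Sigma_A^2+2\E\Sigma_B^2\le8(1+2C_1)D^{-2}/(1-p)$.
\end{proof}

\begin{theorem}\label{thm:all}
Every memoryless source with a countable alphabet and $0<H<\infty$ satisfies
\[
\limsup_{D\to\infty}D^3\,\ravg(D)\le\frac{4\ln2}{27}.
\]
\end{theorem}
\begin{proof}
We may assume that $P$ is not lattice. The proof has four steps.

\emph{1) Parameters.} Fix $\xi\in(0,1)$. Put $b=\frac8{27}+\xi$ and $C'=3C/(1-p)$, with $C$ from Lemma~\ref{lem:Z}. Choose $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
C'\varepsilon\le\xi^3/8,\qquad \sqrt{b+\xi/2}+\sqrt{C'\varepsilon}<\sqrt{b+\xi}.
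\end{equation}
Let $\beta$ be the first $t\ge1$ with $S_t\in\Z$ or $2^{-S_t}\le\varepsilon$. This stopping time is bounded. Let $\mathcal W$ be the set of its phrases with $S_\beta\notin\Z$; each has probability at most $\varepsilon$. Their total probability $\omega$ is positive. Otherwise the constant words would show that all $\gamma_a$ are rationals with bounded denominators, and $P$ would be lattice.

Only finitely many words $\alpha$ have $P(\alpha)>\varepsilon$. Choose $\eta\in(0,\xi/4]$ smaller than all nonzero values of $\|\log_2P(\alpha)\|$ among them. Call a rule \emph{admissible} if $|e|\le\eta$ and $\tau\ge\beta$, and if $\tau=\beta$ and $e=0$ whenever $S_\beta\in\Z$. Every return rule of width at most $\eta$ is admissible. From now on $D$ is large, and
\[
d=c_02^\xi(b+\xi)D^{-2}<2D^{-2}.
\]

\emph{2) A mixture with prescribed length and mean error.} Let $\Lambda_n$ be the following admissible rule. If $S_\beta\in\Z$, it stops at $\beta$. Otherwise it stops at the first $t>\beta+n$ with $\langle S_t\rangle\in(-\eta,-\eta/2)$. In both cases $e=\langle S_\tau\rangle$. Then
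\[
-\eta\le\mu(\Lambda_n)\le-\omega\eta/2,\qquad V(\Lambda_n)\le\eta|\mu(\Lambda_n)|,\qquad \omega n\le T(\Lambda_n)<\infty .
\]
By Lemma~\ref{lem:legendre}, some centered mixture of admissible rules has $T\le D-1$ and $V\le bD^{-2}$. Mix it with $\Lambda_n$, giving $\Lambda_n$ the weight $d/|\mu(\Lambda_n)|$. The result has $\mu=-d$ and $V\le bD^{-2}+\eta d$. Its mean length is at most $D$ for $n=0$, and exceeds $D$ for large $n$. A convex combination of these two cases is a mixture of admissible rules $A_i=(\tau_i,\ell_i)$ with
\begin{equation}\label{eq:mix}
T=D,\qquad\mu=-d,\qquad V\le(b+\xi/2)D^{-2}.
\end{equation}

\emph{3) Removing the randomness.} For $\alpha\in\mathcal W$, let $u_{\alpha,i}$ be the expectation of $(\tau_i,e_i,e_i^2)$ restricted to the event that the source begins with $\alpha$. Take the vectors $\theta_\alpha$ from Lemma~\ref{lem:pure}. The admissible rules all agree outside $\mathcal W$. Hence~\eqref{eq:mix} is preserved if, after reading $\alpha\in\mathcal W$, we follow $A_i$ with probability $\theta_{\alpha,i}$.

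When $\theta_\alpha$ is not a point mass, we make this choice by the interval algorithm~\cite{HH}, driven by phrases of $Z$. Divide $[0,1)$ into cells of lengths $\theta_{\alpha,i}$. After $\alpha$, read successive $Z$-phrases. As in arithmetic coding, they determine nested subintervals of $[0,1)$ whose lengths are their joint probabilities. When the current subinterval lies in cell $i$, resume $A_i$ as though the inserted phrases were absent. Add their labels to the final label.

Cell $i$ is selected with probability $\theta_{\alpha,i}$. After $j$ insertions the subintervals have length at most $p^j$. So the choice is still undecided with probability at most $(|\operatorname{supp}\theta_\alpha|-1)p^j$. The unconditional expected number of insertions is therefore at most $3\varepsilon/(1-p)$.

We now have a single rule, with length $\tau=\tau^0+\tau'$ and error $e=e^0+e'$, where the primes denote the inserted phrases. The pair $(\tau^0,e^0)$ satisfies~\eqref{eq:mix}, and $|e^0|\le\xi/4$. Since $\mu(Z)=0$, Wald's first and second identities give
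\[
\E\tau'\le C'\varepsilon D,\qquad\E e'=0,\qquad\E(e')^2\le C'\varepsilon D^{-2}.
\]
By~\eqref{eq:eps} and Minkowski's inequality,
\[
D\le\E\tau\le(1+\xi)D,\qquad\E e=-d,\qquad\E e^2<(b+\xi)D^{-2}.
\]

\emph{4) The Kraft inequality.} On the phrases with $e>\xi$, change the label to $\lceil S_\tau\rceil$. Let $\tilde e$ be the resulting error. On these phrases $e'>\xi/2$ and $e\le2e'$, so
\[
0\le e-\tilde e\le2e'+1\le8(e')^2/\xi^2 .
\]
By~\eqref{eq:eps}, $-\E\tilde e\le d+\xi D^{-2}$. On every phrase,
\[
2^{\tilde e}\le1+(\ln2)\big(e+c_02^\xi e^2\big).
\]
This follows from~\eqref{eq:taylor} if $e\le\xi$, and from $\tilde e\le0$ otherwise. By the choice of $d$, the right side has mean less than $1$. Lemma~\ref{lem:basic} now gives a code, and
\[
\ravg\big((1+\xi)D\big)\le\big(c_02^\xi(b+\xi)+\xi\big)D^{-3}
\]
for all large $D$. As $\xi\to0$, the constant tends to $\frac8{27}c_0=\frac{4\ln2}{27}$.
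\end{proof}

To show that the bound is attained, let $\gamma=\sum_{i\ge1}2^{-i!}$. Write the nonterminating binary expansion of $2^\gamma\in(1,2)$ as $\sum_{n\ge0}2^{-k_n}$, with $0=k_0<k_1<\cdots$. Then
\[
P_*(n)=2^{-k_n-\gamma}\qquad(n=0,1,2,\dots)
\]
is a decreasing probability distribution of finite positive entropy.

\begin{theorem}\label{thm:sharp}
For the source $P_*$, we have $\limsup_{D\to\infty}D^3\ravg(D)=\frac{4\ln2}{27}$. Moreover, $\rlen(N)\ge N^{-1-o(1)}$ along a sequence $N\to\infty$.
\end{theorem}
\begin{proof}
Let $q=2^{k!}$ with $k\to\infty$. Then $\gamma=a/q+\zeta$, where $a$ is odd and $0<\zeta\le2q^{-k-1}$. Since $S_t\equiv t\gamma\pmod1$, the error of any code has the form
\[
e=j/q+\zeta\tau,\qquad j\in\Z,\quad j\equiv a\tau\pmod q .
\]
Let $t_1\in[1,q-1]$ satisfy $at_1\equiv1\pmod q$, and put $y=\frac12-t_1/q$. We claim that
\begin{equation}\label{eq:cert}
\min\{(j+y)^2,9\}-y^2+2\tau/q\ge2 .
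\end{equation}
For $j=0,1,-1$, this follows from $\tau\ge q$, $\tau\ge t_1$ and $\tau\ge q-t_1$, respectively. For $|j|\ge2$, it follows from $|y|\le\frac12$ and $j^2-|j|\ge2$.

If $\tau\le2q$, replacing $j$ by $qe$ changes the left side of~\eqref{eq:cert} by $O(q^2\zeta)=o(1)$. If $\tau>2q$, the left side exceeds $2$ whatever replaces $j$. Also $\rho(x/q)\ge c_0q^{-2}(\min\{x^2,9\}-o(1))$ uniformly in $x$. Thus~\eqref{eq:tilt} with $z=y/q$ yields
\[
-\mu\ge c_0q^{-2}\big(2-2T/q-o(1)\big).
\]
For $T\le D=2q/3$, this gives $-\mu/T\ge(\frac8{27}c_0-o(1))D^{-3}$. Together with Theorem~\ref{thm:all}, it proves the first claim.

For the second, let $N=\lfloor1/(2q\zeta)\rfloor$ and $z=1/(8q)$, and suppose $\tau\le N$. Then $\zeta\tau\le4z$. If $j\ge0$, convexity gives $\rho(e+z)-\rho(z)\ge(2^z-1)\zeta\tau\ge c_0z\zeta\tau$. If $j<0$, then $e+z\le-3z$, so for large $q$,
\[
\rho(e+z)-\rho(z)\ge\rho(-3z)-\rho(z)\ge4c_0z^2\ge c_0z\zeta\tau .
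\]
By~\eqref{eq:tilt}, $\rlen(N)\ge c_0z\zeta\ge c_0/(32q^2N)$. Finally, $N\ge q^k/4-1$ implies $q=N^{o(1)}$.
\end{proof}

\section{The exact constant for almost every source}\label{sec:avg}
In the next two sections, the alphabet has $m\ge2$ letters, with $m$ finite. For $h\in\Z$, put $\phi(h)=\E\exp(2\pi\mathrm ihS_1)$.

\begin{definition}\label{def:generic}
The source is \emph{generic} if
\begin{enumerate}
\item $1,\gamma_1,\dots,\gamma_m$ are linearly independent over the rationals;
\item for some $c>0$, we have $|1-\phi(h)|\ge c|h|^{-3/4}$ for all $h\ne0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
For each $m\ge2$, Lebesgue-almost every distribution on $m$ letters is generic.
\end{lemma}

The proof is in the Appendix. From now on $P$ is generic, $N$ is a large scale parameter, and
\[
Y_t=N\langle S_t\rangle .
\]
We show that, for the purpose of stopping, the points $(t/N,Y_t)$ behave like a Poisson process of unit intensity. The tool is a martingale obtained from the Poisson equation, as in Gordin's method~\cite{Gordin}.

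\begin{lemma}\label{lem:corr}
Let $\psi\ge0$ be a compactly supported $C^2$ function, and let $\psi_N(x)=\psi(N\langle x\rangle)$. For large $N$ there is a real function $U_N$ of period $1$ such that, for every $x$,
\begin{equation}\label{eq:mart}
U_N(x+S_t)+\sum_{s=1}^t\psi_N(x+S_s)-\frac tN\int\psi
\end{equation}
is a martingale. As $N\to\infty$:
\begin{enumerate}
\item $\sup|U_N|=O(1)$ and $\inf U_N\ge-o(1)$;
\item $\sup_{\|x\|\le\kappa/N}|U_N(x)|=o(1)$ for each fixed $\kappa$;
\item $\sup_{n\ge0}\E|U_N(S_n)|=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First we count the frequencies at which $\phi$ is close to $1$. Let $\chi_h=\exp(2\pi\mathrm ihS_1)$. We have $\E|1-\chi_h|^2\le2|1-\phi(h)|$ and
\[
1-\chi_h\bar\chi_k=(1-\chi_h)+(1-\bar\chi_k)-(1-\chi_h)(1-\bar\chi_k).
\]
By Cauchy--Schwarz, any two members $h,k$ of $\{h:|1-\phi(h)|\le s\}$ satisfy $|1-\phi(h-k)|\le4s$. Distinct members are therefore at distance at least $(c/4s)^{4/3}$. The set contains $0$, so it has $O(Qs^{4/3})$ nonzero members in $[-Q,Q]$. Summing over dyadic $s$ gives
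\[
\sum_{0<|h|\le Q}|1-\phi(h)|^{-5/4}=O(Q).
\]
The Fourier coefficients of $\psi_N$ satisfy $\hat\psi_N(h)=O(N^{-1}(1+|h|/N)^{-2})$. Summing over the ranges $|h|\le 2^jN$, we obtain
\begin{equation}\label{eq:sum}
\sum_{h\ne0}|\hat\psi_N(h)|\,|1-\phi(h)|^{-5/4}=O(1).
\end{equation}

For $0<z\le1$, define
\[
U_{N,z}(x)=\sum_{h\ne0}\hat\psi_N(h)\frac{z\phi(h)}{1-z\phi(h)}\exp(2\pi\mathrm ihx),\qquad U_N=U_{N,1}.
\]
By~\eqref{eq:sum}, $U_N=O(1)$. Comparing Fourier coefficients gives $\E(\psi_N+U_N)(x+S_1)=U_N(x)+N^{-1}\int\psi$, so~\eqref{eq:mart} is a martingale. For $z<1$, we have $|1-z\phi|\ge\max\{1-z,|1-\phi|/2\}$. Hence
\[
\Big|\frac{\phi}{1-\phi}-\frac{z\phi}{1-z\phi}\Big|\le\frac{1-z}{|1-\phi|\,|1-z\phi|}\le\frac{2(1-z)^{1/4}}{|1-\phi|^{5/4}}.
\]
Expanding $U_{N,z}$ in powers of $z$ and using~\eqref{eq:sum}, we get, uniformly in $x$ and $N$,
\begin{equation}\label{eq:abel}
U_N(x)=\sum_{t\ge1}z^t\,\E\psi_N(x+S_t)-\frac{z\int\psi}{(1-z)N}+O\big((1-z)^{1/4}\big).
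\end{equation}
The sum is nonnegative. Letting $N\to\infty$ and then $z\to1$ proves $\inf U_N\ge-o(1)$.

Claims 2 and 3 follow from~\eqref{eq:abel} in the same way, once we know that, for each fixed $\kappa$,
\[
\sup_{t\ge1}\Pr(\|S_t\|\le\kappa/N)\to0 .
\]
Fix $L$. By linear independence, $S_t$ is never an integer for $t\geq1$, so this probability vanishes for $t\le L$ and large $N$. For $t>L$, condition on $S_t-S_L$. The event then confines $S_L$ modulo $1$ to an arc of length $2\kappa/N$. For large $N$, such an arc contains at most one atom. By linear independence again, the masses of these atoms are multinomial probabilities. Their maximum tends to $0$ as $L\to\infty$.
\end{proof}

A \emph{test function} is a bounded, almost everywhere continuous function $\Psi(s,x)$ on $[0,\infty)\times\R$ that vanishes for large $|x|$ and does not depend on $s$ for large $s$. A family of stopping times $\tau=\tau_N$ is \emph{tame} if there are a constant $\kappa$ and deterministic times $n_N$ such that, almost surely, $|Y_\tau|\le\kappa$ or $\tau=n_N$.

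\begin{lemma}\label{lem:comp}
Let $\tau=\tau_N$ be stopping times with $\E\tau=O(N)$. For every nonnegative test function,
\begin{equation}\label{eq:comp}
\E\sum_{t=1}^{\tau}\Psi(t/N,Y_t)\le\E\int_0^{\tau/N}\!\!\int_\R\Psi(s,x)\,dx\,ds+o(1).
\end{equation}
If $\tau$ is tame, the two expectations differ by $o(1)$ for every test function, of any sign.
\end{lemma}
\begin{proof}
Let $\psi$ be as in Lemma~\ref{lem:corr}, and let $0\le n<n'\le\infty$ be deterministic. The martingale~\eqref{eq:mart} has bounded increments, so optional stopping gives
\[
\E\sum_{n<t\le\tau\wedge n'}\psi(Y_t)=\frac{\E(\tau\wedge n'-n)^+}{N}\int\psi+\E\big[U_N(S_n)-U_N(S_{\tau\wedge n'});\,\tau>n\big].
\]
By claims 1 and 3 of Lemma~\ref{lem:corr}, the last term is at most $o(1)$. If $\tau$ is tame, it is $o(1)$ by claims 2 and 3. This proves the lemma for finite sums of functions $\mathbf 1_{(s',s'']}(s)\psi(x)$, where $s''=\infty$ is allowed.

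A nonnegative test function is locally Riemann integrable. It therefore lies between two such sums whose difference has arbitrarily small integral on a bounded time range, and arbitrarily small $x$-integral beyond that range. Since $\E\tau=O(N)$, both claims pass to the limit. For a signed test function, use its positive and negative parts.
\end{proof}

\begin{lemma}\label{lem:hit}
There is a constant $C_2$, depending on $P$, such that the following hold for every $x$.
\begin{enumerate}
\item For $0<a\le\frac12$, the first $t\ge1$ with $\|x+S_t\|\le a$ has mean at most $C_2/a$.
\item For $n\ge1$, some stopping time $0\le\sigma\le n$ has $\E\|x+S_\sigma\|^2\le C_2n^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove claim 1 for small $a$. Use~\eqref{eq:mart} with $N=1/a$ and a fixed nonzero $\psi$ supported in $[-1,1]$. If $\tau$ is the hitting time, optional stopping gives $a\,\E(\tau\wedge n)\int\psi\le\sup\psi+2\sup|U_N|$. Letting $n\to\infty$ proves claim 1 with some constant $C_3\ge1$.

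For claim 2, use stages $j=1,2,\dots$. Stage $j$ lasts at most $\lfloor n2^{-j}\rfloor$ steps, and stops the walk if $\|x+S_t\|\le a_j=8C_32^j/n$. If $a_j\ge\frac12$, it stops immediately. By Markov's inequality, each stage fails with conditional probability at most $1/8$. The second moment is at most $\sum_j8^{1-j}a_j^2=O(n^{-2})$.
\end{proof}

The last auxiliary lemma adjusts the Kraft sum.

\begin{lemma}\label{lem:balance}
Let $L=\lfloor\sqrt N\rfloor$. Let $A_+$ and $A_-$ be rules, depending on $N$, each with $e=\langle S_\tau\rangle$, $\tau\ge L$, $V=O(N^{-2})$ and $\E[\tau\mid X_1,\dots,X_L]=O(N)$ uniformly. Suppose that $\liminf\,(\pm N\mu(A_\pm))>0$ for both signs. For large $N$, there are probability weights $\theta_\pm$ and a code with
\[
T=\sum_\pm\theta_\pm T(A_\pm)+o(1),\qquad-\mu=\sum_\pm\theta_\pm\E\rho(e_\pm)+o(N^{-2}).
\]
After each word of length $L$, this code follows either $A_+$ or $A_-$.
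\end{lemma}
\begin{proof}
By~\eqref{eq:taylor}, $\rho(x)\le x^2$ for $|x|\le\frac12$. So~\eqref{eq:ident} with $z=0$ gives $K(A_-)<1<K(A_+)$ for large $N$. Choose $\theta_\pm$ so that the mixture has $K=1$. By~\eqref{eq:ident}, it has $-\mu=\sum_\pm\theta_\pm\E\rho(e_\pm)$. Apply Lemma~\ref{lem:pure} with $\mathcal W=\mathcal A^L$ to preserve $(T,\mu,K)$. At each of the at most three words where a random choice remains, take the rule with the smaller Kraft contribution. Then $K\le1$, while $T$ changes by $O(Np^L)$ and $\mu$ by $O(p^L)$.
\end{proof}

\begin{theorem}\label{thm:avg}
For every generic source on a finite alphabet, and hence for almost every such source,
\[
\lim_{D\to\infty}D^3\,\ravg(D)=\frac{\ln2}{24}.
\]
\end{theorem}
\begin{proof}
Every code has $|e|\ge\|S_\tau\|$. By~\eqref{eq:tilt} with $z=0$, for each fixed $\kappa>0$,
\begin{equation}\label{eq:low}
-\mu\ge(c_0-o(1))\,N^{-2}\,\E\min\{Y_\tau^2,\kappa\}.
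\end{equation}
Take $N=D$ and any family of codes with $T\le D$. Apply~\eqref{eq:comp} to $\Psi=(\frac14-x^2)^+$, whose $x$-integral is $\frac16$. Keeping only the term $t=\tau$ gives
\[
\E\min\{Y_\tau^2,\tfrac14\}=\tfrac14-\E(\tfrac14-Y_\tau^2)^+\ge\tfrac1{12}-o(1).
\]
Thus $\ravg(D)\ge(c_0/12-o(1))D^{-3}$.

For the upper bound, fix $\varepsilon\in(0,\frac14)$. Let $A_\pm$ stop at the first $t>\varepsilon N$ with $|Y_t\mp\varepsilon|\le\frac12$, with error $e=\langle S_\tau\rangle$. These stopping times are tame. Their means, also conditionally on the first $L$ letters, are $O(N)$ by Lemma~\ref{lem:hit}. For continuous $g$, apply Lemma~\ref{lem:comp} to $g(x)$ times the indicator of the stopping region. This gives
\[
\E g(Y_\tau)=\Big(\frac{\E\tau}N-\varepsilon\Big)\int_{\pm\varepsilon-1/2}^{\pm\varepsilon+1/2}g(x)\,dx+o(1).
\]
With $g=1,x,x^2$, we find
\[
T(A_\pm)/N\to1+\varepsilon,\qquad N\mu(A_\pm)\to\pm\varepsilon,\qquad N^2V(A_\pm)\to\tfrac1{12}+\varepsilon^2 .
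\]
Lemma~\ref{lem:balance} gives a code with $T\sim(1+\varepsilon)N$ and $-\mu\sim c_0(\frac1{12}+\varepsilon^2)N^{-2}$. Take $N=D/(1+2\varepsilon)$, and let $D\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Maximal phrase length and dictionary size}\label{sec:size}
With a deadline, the window of acceptable errors must widen as the deadline approaches. Its shape is given by a differential equation of the kind that Karlin~\cite{Karlin} and Elfving~\cite{Elfving} found for stopping a Poisson stream of offers. For $b>0$, let $v$ solve
\begin{equation}\label{eq:ode}
v'=b+\tfrac43v^{3/2},\qquad v(0)=0 .
\end{equation}
The equation is chosen so that
\begin{equation}\label{eq:area}
\int_\R\big(v(s)-x^2\big)^+dx=v'(s)-b .
\end{equation}
The solution increases and blows up at time
\[
\int_0^\infty\frac{dv}{b+\frac43v^{3/2}}=\Big(\frac34\Big)^{2/3}\frac{4\pi}{3\sqrt3}\,b^{-1/3}=\Big(\frac{b_*}{b}\Big)^{1/3},\qquad b_*=\frac{4\pi^3}{9\sqrt3}.
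\]

\begin{theorem}\label{thm:size}
For every generic source on a finite alphabet, and hence for almost every such source,
\[
\lim_{N\to\infty}N^3\,\rlen(N)=\lim_{M\to\infty}\Big(\frac{\log_2M}{H}\Big)^3\rsize(M)=c_0b_*=\frac{2\pi^3\ln2}{9\sqrt3}\approx2.757 .
\]
\end{theorem}
\begin{proof}
We prove the two bounds for $\rlen$ and then transfer them to $\rsize$.

\emph{1) Lower bound with a deadline.} We prove slightly more: any family of codes with
\begin{equation}\label{eq:soft}
\E(\tau-N)^+=o(1)
\end{equation}
has redundancy at least $(c_0b_*-o(1))N^{-3}$. For codes with $T\le N/10$, this follows from Theorem~\ref{thm:avg}, since $1000/12>b_*$. So assume $T>N/10$.

Fix $b<b_*$, so that $v$ is bounded on $[0,1]$. Put $\sigma=\tau\wedge N$ and $\Psi(s,x)=(v(s)-x^2)^+$ for $s\le1$, with $\Psi=0$ for $s>1$. By~\eqref{eq:comp} and~\eqref{eq:area},
\[
\E\min\{Y_\sigma^2,v(\sigma/N)\}=\E\big[v(\sigma/N)-\Psi(\sigma/N,Y_\sigma)\big]\ge b\,\E\sigma/N-o(1).
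\]
By~\eqref{eq:soft}, $\Pr(\tau\ne\sigma)=o(1)$ and $\E\sigma=T-o(1)$. Hence $\E\min\{Y_\tau^2,v(1)\}\ge bT/N-o(1)$. Now~\eqref{eq:low} gives $-\mu/T\ge(c_0b-o(1))N^{-3}$. Let $b\uparrow b_*$.

\emph{2) Upper bound with a deadline.} Take $b=b_*$, so that $v$ blows up at $s=1$. By~\eqref{eq:ode}, $(v^{-1/2})'\to-\frac23$ there. Thus $2\sqrt{v(s)}\sim3/(1-s)$, and
\begin{equation}\label{eq:surv}
g_\varepsilon:=\exp\Big(-\int_\varepsilon^{1-\varepsilon}2\sqrt{v(s)}\,ds\Big)=\varepsilon^{3+o(1)}\qquad(\varepsilon\to0).
\end{equation}
Fix a small $\varepsilon$; in the rest of this step, $o(1)$ refers to $N\to\infty$. Let $n=\lfloor(1-\varepsilon)N\rfloor$, and let $\chi_\pm$ be the indicator of the region
\[
\varepsilon<s\le1-\varepsilon,\qquad(x\mp\varepsilon)^2\le v(s).
\]
The rule $A_\pm$ stops when $(t/N,Y_t)$ first enters this region. Let $\mathcal F$ be the event that this never happens. On $\mathcal F$, the rule uses claim 2 of Lemma~\ref{lem:hit}, starting at time $n$ with $N-n\ge\varepsilon N$ steps. In both cases $e=\langle S_\tau\rangle$ and $\tau\le N$. The stopping time $\sigma=\tau\wedge n$ is tame. We apply Lemma~\ref{lem:comp} to it three times.

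First, let $G_N(u)$ be the probability that the region has not been entered by time $uN$. The test function $\chi_\pm\mathbf 1\{s\le u\}$ gives
\[
1-G_N(u)=\int_\varepsilon^u2\sqrt{v(s)}\,G_N(s)\,ds+o(1)\qquad(\varepsilon\le u\le1-\varepsilon).
\]
By Gronwall's inequality and bounded convergence, $G_N(u)\to\exp(-\int_\varepsilon^u2\sqrt v)$. In particular $\Pr(\mathcal F)\to g_\varepsilon$. Also $T(A_\pm)\ge\frac N2G_N(\frac12)\ge c_1N$ for large $N$, where $c_1>0$ does not depend on $\varepsilon$.

Second, the test function $(x\mp\varepsilon)\chi_\pm$ has zero $x$-integral, so
\begin{equation}\label{eq:mean}
\E[Y_\sigma\mp\varepsilon;\,\mathcal F^c]=o(1).
\end{equation}

Third, the test function $(v(s)-(x\mp\varepsilon)^2)\chi_\pm$ and~\eqref{eq:area} give
\[
\E\big[v(\sigma/N)-(Y_\sigma\mp\varepsilon)^2;\,\mathcal F^c\big]=\E\big[v(\sigma/N)-v(\varepsilon)-b_*(\sigma/N-\varepsilon)\big]+o(1).
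\]
Since $v\ge0$, this and~\eqref{eq:mean} imply
\[
\E[Y_\tau^2;\,\mathcal F^c]\le b_*T(A_\pm)/N+v(\varepsilon)+\varepsilon^2+o(1).
\]

On $\mathcal F$, Lemma~\ref{lem:hit} gives $\E[Y_\tau^2\mid\mathcal F]\le C_2\varepsilon^{-2}$. We have $\rho(e)\le e^2$ on $\mathcal F$, and $\rho(e)=(c_0+o(1))e^2$ on $\mathcal F^c$. Therefore
\[
N^2\,\E\rho(e_\pm)\le c_0b_*\frac{T(A_\pm)}N+\delta_\varepsilon+o(1),\qquad
\delta_\varepsilon=c_0\big(v(\varepsilon)+\varepsilon^2\big)+\frac{C_2g_\varepsilon}{\varepsilon^2}.
\]
By~\eqref{eq:mean} and Cauchy--Schwarz,
\[
\pm N\mu(A_\pm)\ge\varepsilon(1-g_\varepsilon)-\sqrt{C_2}\,g_\varepsilon/\varepsilon-o(1).
\]
By~\eqref{eq:surv}, the right side exceeds $\varepsilon/2$ for small $\varepsilon$ and large $N$, and $\delta_\varepsilon\to0$ as $\varepsilon\to0$. Lemma~\ref{lem:balance} gives a code with $\tau\le N$ and redundancy at most $(c_0b_*+\delta_\varepsilon/c_1+o(1))N^{-3}$. This proves the formula for $\rlen$.

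\emph{3) Upper bound with $M$ phrases.} Put $N=\lfloor(1-\varepsilon)(\log_2M)/H\rfloor$. Modify both rules of step 2 so that they also stop as soon as $S_t>\log_2M-\max_a\gamma_a$, again with $e=\langle S_\tau\rangle$. For large $M$, this cannot happen within $\sqrt N$ steps. By Hoeffding's inequality, its probability is exponentially small in $N$. So the estimates of step 2 remain valid, and Lemma~\ref{lem:balance} applies. Every phrase of the resulting code has probability at least $1/M$, so there are at most $M$ phrases. Let $M\to\infty$ and then $\varepsilon\to0$.

\emph{4) Lower bound with $M$ phrases.} Put $N=\lceil(1+\varepsilon)(\log_2M)/H\rceil$. For a dictionary with at most $M$ phrases,
\[
q_M:=\Pr(\tau>N)\le\Pr\big(S_N<(1+\varepsilon/2)\log_2M\big)+M\cdot M^{-1-\varepsilon/2},
\]
which is exponentially small in $N$. Wald's identity and Jensen's inequality give
\[
H\,\E(\tau-N)^+\le\E[S_\tau;\,\tau>N]\le q_M\log_2(M/q_M)=o(1).
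\]
Thus~\eqref{eq:soft} holds, and step 1 applies. Let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Conclusions}\label{sec:con}
For every known memoryless source of finite positive entropy, VV codes attain redundancy $(\frac{4\ln2}{27}+o(1))D^{-3}$ or less at average phrase length at most $D$. This constant is the best possible over countable alphabets. For almost every finite-alphabet source, we found the asymptotic value of the least redundancy under a constraint on the average phrase length, the maximal phrase length or the dictionary size.

The extremal source of Theorem~\ref{thm:sharp} has an infinite alphabet. We have not determined the worst constant on a fixed finite alphabet, nor the behavior of $\rsize$ for nongeneric sources. Sources with memory are also left open.

\appendix[Proof of Lemma~\ref{lem:generic}]
We use two published results.
\begin{enumerate}
\item[(A)] (Kleinbock and Margulis~\cite{KM}.) Suppose a connected real-analytic submanifold of $\R^m$ lies in no affine hyperplane. For almost every point $\gamma$ on it and every $\delta>0$, only finitely many integers $h\ge1$ satisfy $\max_a\|h\gamma_a\|\le h^{-1/m-\delta}$.
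\item[(B)] (Vaughan and Velani~\cite{VV}; see also Huang~\cite[Theorem~4]{Huang}.) Let $\Gamma$ be $C^2$ on a compact interval $J$, with $\Gamma''\ne0$ there. The number of integer pairs $(n,h)$ with $1\le h\le Q$, $n/h\in J$ and $\|h\Gamma(n/h)\|<Q^{-2/3}$ is $O(Q^{4/3})$.
\end{enumerate}

\begin{proof}
If the real coefficients $n_a$ are not all zero, then $\sum_an_a\log_2P(a)$ is a nonconstant analytic function on the open simplex. Its level sets are null, so condition 1 of Definition~\ref{def:generic} holds almost everywhere. It also follows that the hypersurface $\sum_a2^{-\gamma_a}=1$ lies in no affine hyperplane.

Condition 1 implies $\phi(h)\ne1$ for $h\ne0$. It therefore suffices to show that, for almost every $P$, the inequality
\begin{equation}\label{eq:bad}
|1-\phi(h)|<h^{-3/4}
\end{equation}
has finitely many solutions $h\ge1$. Write $h\gamma_a=n_a+\epsilon_a$, with $n_a\in\Z$ and $\epsilon_a=\langle h\gamma_a\rangle$. The real part of $1-\phi(h)$ is at least $8\sum_aP(a)\epsilon_a^2$. Its imaginary part is $-2\pi\sum_aP(a)\epsilon_a+O(\max_a|\epsilon_a|^3)$. So~\eqref{eq:bad} implies
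\begin{equation}\label{eq:two}
\max_a|\epsilon_a|=O(h^{-3/8}),\qquad\sum_aP(a)\epsilon_a=O(h^{-3/4}),
\end{equation}
uniformly on compact subsets of the open simplex. If $m\ge3$, then $3/8>1/m$, and (A) finishes the proof.

Let $m=2$. Then $\gamma_2=\Gamma(\gamma_1)$, where $\Gamma(x)=-\log_2(1-2^{-x})$. We have $\Gamma''>0$ and $\Gamma'(\gamma_1)=-P(1)/P(2)$. Restrict $\gamma_1$ to a compact interval in $(0,\infty)$, and let $J\subset(0,\infty)$ be a slightly larger one. Taylor's formula and~\eqref{eq:two} give
\[
h\Gamma(n_1/h)=n_2+\epsilon_2+\frac{P(1)}{P(2)}\epsilon_1+O(1/h)=n_2+O(h^{-3/4}).
\]
For large $Q$ and $Q/2<h\le Q$, the pair $(n_1,h)$ is therefore among the $O(Q^{4/3})$ pairs in (B). By~\eqref{eq:two}, each pair confines $\gamma_1$ to an interval of length $O(Q^{-11/8})$. The set of $\gamma_1$ for which~\eqref{eq:bad} has a solution in this range thus has measure $O(Q^{-1/24})$. These measures are summable over $Q=2^k$, and the Borel--Cantelli lemma completes the proof.
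\end{proof}

\begin{thebibliography}{99}
\bibitem{Huffman} D. A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, 1952.
\bibitem{Tunstall} B. P. Tunstall, ``Synthesis of noiseless compression codes,'' Ph.D. dissertation, Georgia Institute of Technology, 1967.
\bibitem{SG} S. A. Savari and R. G. Gallager, ``Generalized Tunstall codes for sources with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{DS} M. Drmota and W. Szpankowski, ``Redundancy of lossless data compression for known sources by analytic methods,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~13, 2017.
\bibitem{SS} S. A. Savari and W. Szpankowski, ``On the analysis of variable-to-variable length codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2002.
\bibitem{YLH} W. Yan, S.-J. Lin, and Y. S. Han, ``Generalized universal coding of integers,'' arXiv preprint, Apr. 2022.
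\bibitem{NM} M. Nishiara and H. Morita, ``On the AEP of word-valued sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{Khodak} G. L. Khodak, ``Redundancy estimates for word-based encoding of sequences produced by a Bernoulli source,'' \emph{Probl. Peredachi Inf.}, vol.~8, no.~2, pp.~21--32, 1972. English translation: arXiv:0712.0097.
\bibitem{BDS} Y. Bugeaud, M. Drmota, and W. Szpankowski, ``On the construction of (explicit) Khodak's code and its analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Merhav} N. Merhav, ``Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior,'' arXiv:2607.14676, 2026.
\bibitem{DWW} A. Dvoretzky, A. Wald, and J. Wolfowitz, ``Elimination of randomization in certain statistical decision procedures and zero-sum two-person games,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.
\bibitem{Kakutani} S. Kakutani, ``Induced measure preserving transformations,'' \emph{Proc. Imp. Acad. Tokyo}, vol.~19, 1943.
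\bibitem{HH} T. S. Han and M. Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{Gordin} M. I. Gordin, ``The central limit theorem for stationary processes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~188, 1969.
\bibitem{Karlin} S. Karlin, ``Stochastic models and optimal policy for selling an asset,'' in \emph{Studies in Applied Probability and Management Science}. Stanford Univ. Press, 1962.
\bibitem{Elfving} G. Elfving, ``A persistency problem connected with a point process,'' \emph{J. Appl. Probab.}, vol.~4, 1967.
\bibitem{KM} D. Y. Kleinbock and G. A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, 1998.
\bibitem{VV} R. C. Vaughan and S. Velani, ``Diophantine approximation on planar curves: The convergence theory,'' \emph{Invent. Math.}, vol.~166, 2006.
\bibitem{Huang} J.-J. Huang, ``Rational points near planar curves and Diophantine approximation,'' \emph{Adv. Math.}, vol.~274, 2015; arXiv:1403.7388.
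\end{thebibliography}
\end{document}
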